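\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\bm{Z}_d}
\newcommand{\T}{\bm{T}_n}
\newcommand{\Un}{\bm{U}_n}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Sig}{\bm{\Sigma}_n}
\newcommand{\hSig}{\hat{\bm{\Sigma}}_n}
\newcommand{\Pb}{\overline{\Phi}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Dominating all $p$-norm based tests of many moment equalities:
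A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{KP24} constructed a test of a growing number of moment equalities that
has a prescribed asymptotic size and detects every alternative that some
$p$-norm based test, $p\in[2,\infty]$, detects. Their proof treats small and
large violations of the null separately and imports a Gaussian consistency
theory from an earlier article. We give a short, self-contained proof of the
full theorem. Because the acceptance regions are bounded, one comparison reduces
all alternatives to the Gaussian sequence model. There, dominance rests on two
exact monotonicity properties, both due to the likelihood ratio of the folded
normal distribution. The only limit theorem used is the central limit theorem
for i.i.d.\ real random variables.
\end{abstract}

\section{Introduction}

A hypothesis that consists of many moment equalities is usually tested by
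standardizing the empirical moments and rejecting when their norm is large. In
high dimensions, the choice of norm decides which violations can be found. The
Euclidean norm responds to many small deviations and the supremum-norm to a few
large ones, and \citet{FLY15} showed how to combine the two.

In the Gaussian setting the other $p$-norms are also well understood.
\citet{Pin10} determined the alternatives against which they attain a given
non-trivial power. \citet{KP23} determined those against which they are
consistent, found that these sets grow with $p$ as long as $p$ is finite, and
built a test that covers all of them.

The main theorem of \citet{KP24}, henceforth KP, is their Theorem~4.1. It
provides such a dominant test for general moment equalities, where the statistic
is only approximately Gaussian and its covariance matrix is estimated. KP deduce
it from characterizations of the consistency of each $p$-norm based test (their
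Theorems~3.1, 3.2 and~3.4). These rest on two Gaussian approximations, which
require the noncentrality parameter $\bth_n\in\R^d$ to satisfy
$\|\bth_n\|_2^2=O(d)$ and $\|\bth_n\|_2^2=O(d^{3/2}/\log d)$, respectively. Each
approximation is supplemented by a separate argument for larger $\bth_n$. The
Gaussian input is quoted from \citet{KP23}. It consists of two-sided moment
bounds, a central limit theorem and a law of large numbers for triangular
arrays, an extreme value limit, and the consistency criterion for the
supremum-norm.

In this article we prove the same theorem without using any result of these two
papers.

\subsection{Summary of results}

The proof has three steps.
\begin{enumerate}
\item \emph{We bound the acceptance region instead of the alternative.}
Estimating the covariance matrix causes a small relative error. This error can
change the decision only if the feasible or the infeasible statistic lies in the
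acceptance region, and then the radius of that region controls it. Hence the
tests have Gaussian power up to $o(1)$, however large $\bth_n$ is
(Proposition~\ref{prop:transfer}).

\item \emph{For finite $p$, the signal increases with $p$.} The shift in the
mean of the $p$th power of the Gaussian test statistic is non-decreasing in $p$.
Using the same noise under the null and the alternative shows that this shift
determines the asymptotic power (Proposition~\ref{prop:finite}).

\item \emph{For $p=\infty$, it suffices to compare two sizes.} A non-asymptotic
inequality bounds the type~II error at one critical value by a power of the
type~II error at another (Proposition~\ref{prop:sup}). We therefore never need
to know which alternatives the supremum-norm detects.
\end{enumerate}
The first and third steps are the main departures from KP. The second is a
shorter route to known asymptotic facts. The dominance theorem,
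Theorem~\ref{thm:main} below, then follows in a few lines. KP's consistency
criteria can be read off afterwards, and their bound on the loss of power
relative to the supremum-norm improves by the factor $1/e$
(Corollary~\ref{cor:further}).

Like KP, we use the Gaussian anti-concentration bounds that go back to
\citet{Ball93} and \citet{Naz03}. KP quote them. We include a brief proof, so
that Appendices~\ref{app:notation}--\ref{app:main} contain the entire argument.

\section{The problem}

Let $\bm{X}_{1,n},\dots,\bm{X}_{n,n}$ be identically distributed, possibly
dependent, observations. Given a moment function $h_n$ with values in $\R^d$,
$d=d(n)$, and a candidate parameter $\bm{\beta}_n^*$, the null hypothesis is
$\E h_n(\bm{X}_{1,n},\bm{\beta}_n^*)=\bm{0}$. We fix an arbitrary sequence of
candidates and drop it from the notation. Let $\Sig$ be the covariance matrix of
$\bm{H}_n=n^{-1/2}\sum_{i=1}^n h_n(\bm{X}_{i,n},\bm{\beta}_n^*)$, and let
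$\hSig$ be a symmetric positive semidefinite estimator of it. Using
Moore--Penrose inverses where necessary, put
\[
\T=\hSig^{-1/2}\bm{H}_n,\qquad \Un=\Sig^{-1/2}\bm{H}_n,\qquad \bth_n=\E\Un .
\]
Throughout, $\Z\sim\mathsf{N}_d(\bm{0},\mathbf{I}_d)$ and
$Z\sim\mathsf{N}(0,1)$. The density and distribution function of $Z$ are
$\varphi$ and $\Phi$, and $\Pb=1-\Phi$. For a matrix, $\|\cdot\|_2$ is the
spectral norm.

\begin{assumption}\label{ass}
We have $d\to\infty$, the eigenvalues of $\Sig$ are bounded below by a constant
$\lambda>0$, and
\begin{enumerate}
\item $\|\hSig-\Sig\|_2=O_\P(a_n)$ for a sequence $a_n=o(d^{-3/4})$;
\item $\P(\Un\in C)-\P(\Z+\bth_n\in C)\to0$ uniformly over convex Borel sets
$C\subseteq\R^d$.
\end{enumerate}
\end{assumption}

This is KP's Assumption~3.3 without its upper bound on the eigenvalues, which we
do not need. Under it, the null hypothesis says that $\bth_n=\bm{0}$.

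The $p$-norm based test with critical value $\kappa$ rejects if
$\|\T\|_p\geq\kappa$. Its acceptance region is
$\B_p(\kappa)=\{\bm{x}\in\R^d:\|\bm{x}\|_p<\kappa\}$. For $p\in[2,\infty]$ we
call a sequence $(\kappa_n)$ \emph{$p$-calibrated, with size $\bar\alpha$}, if
\begin{equation}\label{eq:cal}
\P(\|\Z\|_p\geq\kappa_n)\to\bar\alpha\in(0,1).
\end{equation}
These are the critical values that KP consider; see Remark~\ref{rem:cal}.

\section{Power properties of $p$-norm based tests}

\subsection{Reduction to the Gaussian sequence model}

The first result places no restriction on $\bth_n$.

\begin{proposition}\label{prop:transfer}
Let Assumption~\ref{ass} hold, and let $C_n\subseteq\R^d$ be convex Borel sets
such that
\[
\text{\rm(a)}\ \ C_n\subseteq\B_2(R_n),\ R_n=O(\sqrt d),
\qquad\text{or}\qquad
\text{\rm(b)}\ \ C_n=\B_\infty(\kappa_n),\ \kappa_n=O(\sqrt{\log d}).
\]
Then $\P(\T\in C_n)-\P(\Z+\bth_n\in C_n)\to0$.
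\end{proposition}

The proposition covers $C_n=\B_p(\kappa_n)$ for every $p$-calibrated sequence.
If $p<\infty$, Markov's inequality and~\eqref{eq:cal} give $\kappa_n^p=O(d)$, so
(a) follows from $\|\bm{x}\|_2\leq d^{1/2-1/p}\|\bm{x}\|_p$. If $p=\infty$, then
(b) follows from $\P(\|\Z\|_\infty\geq\kappa)\leq2de^{-\kappa^2/2}$, $\kappa>0$.

\begin{remark}\label{rem:cal}
KP specify critical values by requiring that
$\P(\|\T\|_p\geq\kappa_n)\to\bar\alpha$ under the null and Assumption~\ref{ass}.
By Proposition~\ref{prop:transfer}, this follows from~\eqref{eq:cal}.
Conversely, such a sequence must then eventually lie between the exact Gaussian
critical values of sizes $\bar\alpha\pm\delta$, for every small $\delta>0$. So
the two requirements are equivalent. KP's explicit formulas for $\kappa_n$
satisfy~\eqref{eq:cal} by the central limit theorem if $p<\infty$, and by
$\Pb(x)\sim\varphi(x)/x$ if $p=\infty$.
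\end{remark}

\subsection{Finite exponents: $p\in[2,\infty)$}

For $\bth\in\R^d$ define $\Delta_p(\bth)=\E\|\Z+\bth\|_p^p-\E\|\Z\|_p^p$, and
let $\sigma_p^2=\Var|Z|^p$.

\begin{proposition}\label{prop:finite}
Let $2\leq p\leq q<\infty$.
\begin{enumerate}
\item Monotonicity: For every $\bth\in\R^d$,
\[
\|\bth\|_2^2\vee\|\bth\|_p^p\leq\Delta_p(\bth)\leq\Delta_q(\bth).
\]
\item Power: If $d\to\infty$ and $(\kappa_n)$ is $p$-calibrated with size
$\bar\alpha$, then for every sequence $\bth_n\in\R^d$,
\begin{equation}\label{eq:power}
\P(\|\Z+\bth_n\|_p\geq\kappa_n)
=\Phi\left(\frac{\Delta_p(\bth_n)}{\sigma_p\sqrt d}
-\Phi^{-1}(1-\bar\alpha)\right)+o(1).
\end{equation}
\end{enumerate}
\end{proposition}

Thus consistency is equivalent to $\Delta_p(\bth_n)/\sqrt d\to\infty$. This
condition does not involve the size, and it passes from $p$ to $q$. Both
conclusions are due to \citet{KP23}. For non-trivial limiting power,
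formula~\eqref{eq:power} is in \citet[Theorem~2.6 and Remark~2.9]{Pin10}.

\subsection{The supremum-norm: $p=\infty$}

Write $G_{\bth}(t)=\P(\|\Z+\bth\|_\infty<t)$.

\begin{proposition}\label{prop:sup}
For every $d\geq1$ and $\bth\in\R^d$, the ratio
$\log G_{\bth}(t)/\log G_{\bm{0}}(t)$ is non-decreasing in $t>0$. Consequently,
for all $s,t>0$,
\begin{equation}\label{eq:sup}
G_{\bth}(t)\leq G_{\bth}(s)^{1\wedge\rho},
\qquad\text{where }\rho=\frac{\log G_{\bm{0}}(t)}{\log G_{\bm{0}}(s)}.
\end{equation}
\end{proposition}

The exponent depends only on the sizes of the two tests. A type~II error that
tends to zero at one size in $(0,1)$ therefore tends to zero at every other.

\section{The dominance theorem}

\subsection{The test of Kock and Preinerstorfer}

Split $\alpha\in(0,1)$ as $\alpha=\alpha_2+\alpha_I+\alpha_\infty$, with
$\alpha_2\geq0$ and $\alpha_I,\alpha_\infty>0$.\footnote{KP introduce the three
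numbers as non-negative. Their conditions on the $\alpha_{n,p_j}$ force
$\alpha_I>0$, and their proof takes $\alpha_\infty\in(0,1)$, without which the
supremum-norm would be absent from the test. If $\alpha_2=0$, we read
$\kappa_{n,2}=\infty$.} Take real exponents $2<p_1<p_2<\cdots$ tending to
infinity and a non-decreasing sequence of positive integers $m_n\to\infty$, and
set $\mathfrak{P}_n=\{2,p_1,\dots,p_{m_n},\infty\}$. Let
$\alpha_{n,2}=\alpha_2$ and $\alpha_{n,\infty}=\alpha_\infty$, and choose
$\alpha_{n,p_j}>0$ such that
\[
\sum_{j=1}^{m_n}\alpha_{n,p_j}=\alpha_I\ \text{ for all }n,
\qquad
\alpha_{n,p_j}\to\alpha_{p_j}>0\ \text{ for all }j.
\]
For $p\in\mathfrak{P}_n$ define $\kappa_{n,p}$ by
$\P(\|\Z\|_p\geq\kappa_{n,p})=\alpha_{n,p}$. The test is
\[
\psi_n=\mathbf{1}\{\T\notin A_n\},\qquad
A_n=\bigcap_{p\in\mathfrak{P}_n}\B_p(c_n\kappa_{n,p}),
\]
where $c_n\in(0,1]$ is chosen so that $\P(\Z\notin A_n)=\alpha$.

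\begin{theorem}[KP, Theorem~4.1]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Size: If the null hypothesis holds for every $n$, then
$\E\psi_n\to\alpha$.
\item Dominance: For every $p\in[2,\infty]$ and every $p$-calibrated sequence
$(\bar\kappa_n)$, of any size $\bar\alpha\in(0,1)$,
\[
\P(\|\T\|_p\geq\bar\kappa_n)\to1\quad\Longrightarrow\quad\E\psi_n\to1 .
\]
\end{enumerate}
\end{theorem}

\subsection{Further consequences}

The next statement plays no role in the proof of Theorem~\ref{thm:main}. Its
first two parts recover, under Assumption~\ref{ass}, the power results of KP's
Theorems~3.1 and~3.4. The third part is their Theorem~4.2, with the additional
factor $1/e$ for $p=\infty$.

\begin{corollary}\label{cor:further}
Let Assumption~\ref{ass} hold, let $(\bar\kappa_n)$ be $p$-calibrated with size
$\bar\alpha$, and write $\pi_n=\P(\|\T\|_p\geq\bar\kappa_n)$.
\begin{enumerate}
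\item If $p\in[2,\infty)$, then $\pi_n$ equals the right-hand side
of~\eqref{eq:power}, and $\pi_n\to1$ if and only if
$d^{-1/2}\sum_{i=1}^d(\theta_{i,n}^2\vee|\theta_{i,n}|^p)\to\infty$.
\item If $p=\infty$, then $\pi_n\to1$ if and only if
\[
Q_n:=\sum_{i=1}^d
\frac{\Pb(\mathfrak{c}_d-|\theta_{i,n}|)}{\Phi(\mathfrak{c}_d-|\theta_{i,n}|)}
\to\infty,
\qquad\text{where }
\mathfrak{c}_d=\sqrt{2\log d}-\frac{\log\log d}{2\sqrt{2\log d}}.
\]
\item If $\bar\alpha=\alpha$, $p\in\bigcup_n\mathfrak{P}_n$ and $\alpha_p>0$,
then
\[
\limsup_{n\to\infty}\,(\pi_n-\E\psi_n)\leq
\begin{cases}
[\Phi^{-1}(1-\alpha_p)-\Phi^{-1}(1-\alpha)]/\sqrt{2\pi},&p<\infty,\\
e^{-1}\log[\log(1-\alpha)/\log(1-\alpha_\infty)],&p=\infty.
\end{cases}
\]
\end{enumerate}
\end{corollary}

\appendix
\numberwithin{equation}{section}

\section{Notation}\label{app:notation}

For a weight $w\geq0$ on an interval, let $M_w(g)=\int gw/\int w$. Chebyshev's
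association inequality says that
\begin{equation}\label{eq:cheb}
M_{kw}(g)\geq M_w(g)\qquad\text{if $g$ and $k\geq0$ are non-decreasing,}
\end{equation}
provided that the integrals are finite and the denominators positive. It follows
by integrating $(g(x)-g(y))(k(x)-k(y))w(x)w(y)\geq0$ over $x$ and $y$.

For $a\in\R$, the density of $|Z+a|$ on $(0,\infty)$ is $2\ell_a\varphi$, where
the likelihood ratio $\ell_a(x)=e^{-a^2/2}\cosh(ax)$ is non-decreasing.

\section{Proof of Proposition~\ref{prop:transfer}}

\subsection{Anti-concentration}

The following lemma is a form of the known bounds of \citet{Ball93} for convex
sets and of Nazarov for polytopes (see \citealp{KOS08}). The idea of treating
near and distant faces separately is from \citet{Naz03}. For the dilation step
see also \citet[Section~3.3]{NP25}, and for the conditioning step \citet{CCK15}.

\begin{lemma}\label{lem:shell}
Let $f(\bm{x})=\sup_j(\bm{u}_j'\bm{x}-b_j)$, where the $\bm{u}_j\in\R^d$ are
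unit vectors and $j$ ranges over a countable set with $N\leq\infty$ elements.
For $\eps\in(0,1]$ and $L>0$,
\[
\P(0<f(\Z)\leq\eps)\leq
\eps(L+2)+\min\bigl\{\eps\sqrt{2d}/L,\ N\Pb(L)\bigr\}.
\]
\end{lemma}

\begin{proof}
By Fatou's lemma we may assume $N<\infty$. After discarding redundant terms the
$\bm{u}_j$ are distinct, so almost surely a unique index $J$ attains $f(\Z)$.

First fix $j$ with $b_j\leq L$. Put $\xi=\bm{u}_j'\Z$ and condition on
$\Z-\xi\bm{u}_j$, which is independent of $\xi$. As functions of $\xi$, the
$j$th term has slope one and all others have smaller slopes. Hence
$\{J=j,\,f(\Z)>0\}=\{\xi>\tau\}$ for a conditionally fixed $\tau\geq b_j$. The
Mills ratio bound $\varphi(x)\leq(1+\max\{x,0\})\Pb(x)$ shows that
$\{\tau<\xi\leq b_j+\eps\}$ has conditional probability at most
$\eps(L+2)\Pb(\tau)$. Thus
\[
\P(J=j,\ 0<f(\Z)\leq\eps)\leq\eps(L+2)\,\P(J=j),
\]
and these indices together contribute at most $\eps(L+2)$.

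The remaining indices contribute at most $\P(0<g(\Z)\leq\eps)$, where $g$ is the
maximum of the terms with $b_j>L$. By the union bound this is at most $N\Pb(L)$.
It is also at most $\eps\sqrt{2d}/L$. Indeed, $K=\{g\leq0\}$ satisfies
$\{g\leq\eps\}\subseteq(1+\eps/L)K$, and for $t\geq1$ a change of variables
gives
\[
\frac{\mathrm{d}}{\mathrm{d}t}\P(\Z\in tK)
=t^{-1}\E\bigl[(d-\|\Z\|_2^2)\mathbf{1}\{\Z\in tK\}\bigr]\leq\sqrt{2d}.
\qedhere
\]
\end{proof}

\subsection{The comparison}

Put $\bm{A}=\hSig^{1/2}$ and $\bm{B}=\Sig^{1/2}$. If $\bm{v}$ is a unit
eigenvector of $\bm{A}-\bm{B}$ with eigenvalue $\mu$, then
$\bm{v}'(\bm{A}^2-\bm{B}^2)\bm{v}=\mu\,\bm{v}'(\bm{A}+\bm{B})\bm{v}$. This gives
the standard bound $\|\bm{A}-\bm{B}\|_2\leq\lambda^{-1/2}\|\hSig-\Sig\|_2$.

Choose $\eta_n\in(0,1]$ with $a_n=o(\eta_n)$ and $\eta_n=o(d^{-3/4})$. With
probability tending to one, $\|\hSig-\Sig\|_2\leq\lambda\eta_n/2$. On this event
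$\bm{A}$ is invertible, and $\Un-\T=\bm{B}^{-1}(\bm{A}-\bm{B})\T$ has Euclidean
norm at most $\eta_n\|\T\|_2/2$. In particular $\|\T\|_2\leq2\|\Un\|_2$, so
\begin{equation}\label{eq:rel}
\|\Un-\T\|_2\leq\eta_n\min\{\|\T\|_2,\|\Un\|_2\}.
\end{equation}

We may assume $C_n\neq\emptyset$. In case (b) set $R_n=\sqrt d\,\kappa_n$, so
that $C_n\subseteq\B_2(R_n)$ in both cases, and let $\eps_n=\eta_nR_n$. The
closure of $C_n$ is an intersection of countably many half-spaces
$\{\bm{u}_j'\bm{x}\leq b_j\}$ with $\|\bm{u}_j\|_2=1$; in case (b) we use the
$2d$ faces of the cube. The function
$f(\bm{x})=\sup_j(\bm{u}_j'\bm{x}-b_j)$ is convex and $1$-Lipschitz. A convex
set contains the interior of its closure, so
$\{f<0\}\subseteq C_n\subseteq\{f\leq0\}$.

Suppose that~\eqref{eq:rel} holds and that exactly one of $\T$ and $\Un$ lies in
$C_n$. Then $\|\Un-\T\|_2<\eps_n$, while $f$ is non-positive at one of the two
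points and non-negative at the other. Hence $|f(\Un)|<\eps_n$. It follows that
\begin{align*}
|\P(\T\in C_n)-\P(\Un\in C_n)|
&\leq\P(-\eps_n<f(\Un)\leq\eps_n)+o(1)\\
&=\P(-\eps_n<f(\Z+\bth_n)\leq\eps_n)+o(1),
\end{align*}
where we applied Part~2 of Assumption~\ref{ass} to the two convex sets
$\{f\leq\pm\eps_n\}$. Now use Lemma~\ref{lem:shell} for
$f(\,\cdot+\bth_n)+\eps_n$ and $\eps=2\eps_n$. In case (a) we have
$\eps_n=o(d^{-1/4})$ and take $L=d^{1/4}$. In case (b) we have
$\eps_n=o(d^{-1/4}\sqrt{\log d})$ and $N=2d$, and take $L=2\sqrt{\log d}$. In
both cases the bound tends to zero. Finally,
$\P(\Un\in C_n)-\P(\Z+\bth_n\in C_n)\to0$ by assumption. \qed

\section{Proof of Proposition~\ref{prop:finite}}

\emph{Part 1.} With the weight $w_p(x)=x^p\varphi(x)$ on $(0,\infty)$,
\[
\E|Z+a|^p-\E|Z|^p=\E|Z|^p\cdot\bigl[M_{w_p}(\ell_a)-1\bigr].
\]
At $p=2$ the two factors are $1$ and $a^2$. Both are non-decreasing in $p\geq2$,
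the first by Jensen's inequality and the second by~\eqref{eq:cheb} with
$k(x)=x^{q-p}$. Summing over the coordinates gives
$\|\bth\|_2^2\leq\Delta_p(\bth)\leq\Delta_q(\bth)$. The bound
$\|\bth\|_p^p\leq\Delta_p(\bth)$ follows from the symmetry of $Z$ and
\[
\tfrac12\bigl(|z+a|^p+|z-a|^p\bigr)\geq(z^2+a^2)^{p/2}\geq|z|^p+|a|^p .
\]

\emph{Part 2.} We use an elementary inequality familiar from the Brezis--Lieb
lemma:
\[
\bigl||z+a|^p-|z|^p-|a|^p\bigr|\leq p2^p\bigl(|z|^{p-1}|a|+|z||a|^{p-1}\bigr).
\]
To check it, assume $|a|\leq|z|$ by symmetry, apply the mean value theorem to
$|z+a|^p-|z|^p$, and use $|a|^p\leq|z|^{p-1}|a|$.

The difference $D_n=\|\Z+\bth_n\|_p^p-\|\Z\|_p^p$ is a sum of independent terms
and has mean $\Delta=\Delta_p(\bth_n)$. Subtracting $|\theta_{i,n}|^p$ from the
$i$th term leaves its variance unchanged. By the last display,
$\|\cdot\|_{2p-2}\leq\|\cdot\|_p$ and Part~1, there is a constant $K_p$ with
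\[
\Var D_n\leq K_p\bigl(\|\bth_n\|_2^2+\|\bth_n\|_{2p-2}^{2p-2}\bigr)
\leq K_p\bigl(\Delta+\Delta^{2-2/p}\bigr)
\leq2K_p\bigl(\sqrt d+\Delta\bigr)^{2-2/p}.
\]
Hence $D_n=\Delta+o_\P(\sqrt d+\Delta)$.

By the central limit theorem, $W_n=(\|\Z\|_p^p-d\,\E|Z|^p)/(\sigma_p\sqrt d)$ is
asymptotically standard normal. So~\eqref{eq:cal} forces
$(\kappa_n^p-d\,\E|Z|^p)/(\sigma_p\sqrt d)\to z_0:=\Phi^{-1}(1-\bar\alpha)$.
With $\delta_n=\Delta/(\sigma_p\sqrt d)$, the rejection event therefore has the
form
\[
W_n+\delta_n+o_\P(1+\delta_n)\geq z_0 .
\]
Along any subsequence on which $\delta_n\to\delta\in[0,\infty]$, its probability
tends to $\Phi(\delta-z_0)$. Since $[0,\infty]$ is compact, this
proves~\eqref{eq:power}. \qed

\section{Proof of Proposition~\ref{prop:sup}}

For $a\geq0$ let $F_a(t)=\P(|Z+a|<t)$ and $r_a=F_a'/F_a$. We first compare the
reversed hazard rates $r_a$ and $r_0$ and then integrate, as is customary in the
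study of relative ageing (cf.\ \citealp{MF18}). The substitution $x=tv$ gives
\[
\frac{r_0(t)}{r_a(t)}
=\frac{\int_0^t\ell_a(x)\varphi(x)\,\mathrm{d}x}
{\ell_a(t)\int_0^t\varphi(x)\,\mathrm{d}x}
=M_{\varphi(t\,\cdot)}(g_t),
\qquad g_t(v)=\frac{\cosh(atv)}{\cosh(at)},\quad v\in[0,1].
\]
The function $g_t(v)$ is non-decreasing in $v$. It is non-increasing in $t$,
since $\partial_t\log g_t(v)=a[v\tanh(atv)-\tanh(at)]\leq0$. For $0<s<t$ the
quotient $\varphi(sv)/\varphi(tv)$ increases in $v$, so by~\eqref{eq:cheb},
\[
M_{\varphi(t\,\cdot)}(g_t)\leq M_{\varphi(t\,\cdot)}(g_s)
\leq M_{\varphi(s\,\cdot)}(g_s).
\]
Thus $r_a/r_0$ is non-decreasing. Its $r_0$-weighted mean over $[t,\infty)$,
\[
\frac{\int_t^\infty r_a}{\int_t^\infty r_0}=\frac{\log F_a(t)}{\log F_0(t)},
\]
is then non-decreasing in $t$ as well. Averaging this ratio over
$a=|\theta_1|,\dots,|\theta_d|$ gives $\log G_{\bth}(t)/\log G_{\bm{0}}(t)$,
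which proves the first claim. For $s\leq t$ we have $\rho\leq1$,
and~\eqref{eq:sup} restates that claim. For $s>t$ we have $\rho>1$,
and~\eqref{eq:sup} holds because $G_{\bth}$ is increasing. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The set $A_n$ is convex, and $A_n\subseteq\B_q(\kappa_{n,q})$ for every
$q\in\mathfrak{P}_n$ because $c_n\leq1$. As $(\kappa_{n,p_1})$ is
$p_1$-calibrated, $A_n$ satisfies condition (a) of
Proposition~\ref{prop:transfer}. Hence
\[
\E\psi_n=1-\P(\Z+\bth_n\in A_n)+o(1).
\]
For $\bth_n=\bm{0}$ this is Part~1.

In Part~2, Proposition~\ref{prop:transfer} turns the hypothesis into
$\P(\|\Z+\bth_n\|_p<\bar\kappa_n)\to0$. We must show that
$\P(\Z+\bth_n\in A_n)\to0$.

If $p<\infty$, fix $q=p_j\geq p$. Then $q\in\mathfrak{P}_n$ for large $n$, and
$(\kappa_{n,q})$ is $q$-calibrated. Proposition~\ref{prop:finite} gives
$\Delta_q(\bth_n)/\sqrt d\geq\Delta_p(\bth_n)/\sqrt d\to\infty$, and then
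\[
\P(\Z+\bth_n\in A_n)\leq\P(\|\Z+\bth_n\|_q<\kappa_{n,q})\to0 .
\]
If $p=\infty$, Proposition~\ref{prop:sup} gives
\[
\P(\Z+\bth_n\in A_n)\leq G_{\bth_n}(\kappa_{n,\infty})
\leq G_{\bth_n}(\bar\kappa_n)^{1\wedge\rho_n}\to0,
\]
because $\rho_n\to\log(1-\alpha_\infty)/\log(1-\bar\alpha)>0$. \qed

\section{Proof of Corollary~\ref{cor:further}}

By Proposition~\ref{prop:transfer} we may replace $\T$ by $\Z+\bth_n$
throughout.

\emph{Part 1.} In view of~\eqref{eq:power}, it suffices to show that
$\Delta_p(\bth)$ and $\sum_i(\theta_i^2\vee|\theta_i|^p)$ agree up to factors
depending only on $p$. The sum is at most $2\Delta_p(\bth)$ by
Proposition~\ref{prop:finite}. For the reverse bound, take expectations in
Taylor's estimate
\[
|Z+a|^p+|Z-a|^p-2|Z|^p\leq p(p-1)a^2(|Z|+|a|)^{p-2}.
\]

\emph{Part 2.} Since $2d\,\Pb(\mathfrak{c}_d)\to\pi^{-1/2}$, the sequence
$(\mathfrak{c}_d)$ is $\infty$-calibrated. By~\eqref{eq:sup}, applied in both
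directions, $\pi_n\to1$ if and only if $G_{\bth_n}(\mathfrak{c}_d)\to0$. For
$a\geq0$, log-concavity of $\Phi$ gives
\[
0\leq1-\frac{F_a(\mathfrak{c}_d)}{\Phi(\mathfrak{c}_d-a)}
=\frac{\Phi(-\mathfrak{c}_d-a)}{\Phi(\mathfrak{c}_d-a)}
\leq\frac{\Phi(-\mathfrak{c}_d)}{\Phi(\mathfrak{c}_d)}=O(1/d).
\]
So $G_{\bth_n}(\mathfrak{c}_d)$ is within a constant factor of
$\prod_i\Phi(\mathfrak{c}_d-|\theta_{i,n}|)$, and this product lies between
$e^{-Q_n}$ and $1/(1+Q_n)$.

\emph{Part 3.} For large $n$, the test $\psi_n$ rejects whenever the $p$-norm is
at least $\kappa_{n,p}$. If $p<\infty$, apply~\eqref{eq:power} at the sizes
$\alpha$ and $\alpha_p$ and use $\varphi\leq1/\sqrt{2\pi}$. If $p=\infty$, put
$x=G_{\bth_n}(\bar\kappa_n)$ and let
$\rho_n\to\log(1-\alpha_\infty)/\log(1-\alpha)\in(0,1)$ be as in
Appendix~\ref{app:main}. By~\eqref{eq:sup}, the loss of power is eventually at
most
\[
x^{\rho_n}-x=\int_{\rho_n}^1x^u\log(1/x)\,\mathrm{d}u
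\leq\int_{\rho_n}^1\frac{\mathrm{d}u}{eu}=e^{-1}\log(1/\rho_n).
\]
Letting $n\to\infty$ completes the proof. \qed

\end{document}
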